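\documentclass{article}

\usepackage{hyperref}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{enumerate}

\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{conj}{Conjecture}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathcal C}
\newcommand{\DD}{\mathcal D}
\newcommand{\NN}{\mathcal N}
\newcommand{\PP}{\mathcal P}
\newcommand{\s}{\mathbf s}
\newcommand{\E}{\mathrm E}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}

\title{The Threshold for Detecting Planted Partitions\\ via Cluster Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a \emph{planted partition} graph, $n$ vertices are split into clusters of sizes $s_1,\ldots,s_k$, and two vertices are adjacent with probability $p$ if they share a cluster and $q<p$ otherwise. We determine, for arbitrary cluster sizes up to $n/4$, when such a graph can be distinguished in polynomial time from an Erd\H os--R\'enyi graph of the same density. Counting signed triangles succeeds if $\sum_i s_i^3\gg n^{3/2}$. Assuming the partite planted clique conjecture, we prove that \emph{every} efficient test fails if $\sum_i s_i^3\le n^{3/2-\epsilon}$. For equal clusters, and in particular for planted colorings, the threshold is thus at cluster size $n^{1/4}$. The previously known reduction needs many vertices that belong to no cluster, and does not apply to this case.

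Our reduction is based on \emph{cluster exchange}: we build a graph with two planted partitions, each of which is hidden from an observer who knows the other. The same method decides when two planted partition models are distinguishable, provided each has a constant fraction of its vertices in clusters of size at most $n^{1/4-\epsilon}$ and no cluster larger than $n^{1/2-\epsilon}$. It also shows that the optimal polynomial-time error for estimating $q$ is $n^{-2/3+o(1)}$ when the clusters have size at most $\sqrt n$.
\end{abstract}

\section{Introduction}

A planted partition graph is generated by splitting $n$ vertices into hidden clusters of sizes $s_1\ge\ldots\ge s_k$ and then joining each pair independently, with probability $p$ within a cluster and $q<p$ across clusters. Cole~\cite{Cole} gave a spectral algorithm that finds the clusters when they have size $\Omega(\sqrt n)$ and their sizes fall into well-separated groups. Later algorithms need no separation~\cite{MPZ,ZC}. Cole also suggested reading off $p$, $q$ and the sizes from edge, triangle and star densities, without finding the clusters. Such statistics are widely used~\cite{BCL,GL}, and they remain informative far below size $\sqrt n$. Can any efficient algorithm do better than they do?

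In this paper we show that, for deciding whether there are clusters at all, the answer is no. Assuming the partite planted clique conjecture of Brennan and Bresler~\cite{BB}, the signed triangle count of~\cite{BDER} is optimal up to a factor $n^{o(1)}$, partition by partition.

The closest earlier work is that of Kothari, Vempala, Wein and Xu~\cite{KVWX}. They reduce planted clique to recovery by revealing all clusters but one, and hiding that one among vertices that belong to no cluster. This fails for a true partition, because the last cluster is determined by the others. They leave a reduction for that case open and give evidence from low-degree polynomials instead, noting in particular the transition at size $n^{1/4}$. The lower bounds of~\cite{CMSW,RSWY,SGSW} for finding or counting communities likewise concern low-degree polynomials.

We get around the obstacle by replacing many clusters at once. Using the points and lines of an affine plane, we overlay two partitions so that, given either one, the other is encoded by a single planted clique. This lets us change one cluster size. We then repeat the change polynomially many times. The errors of the individual steps are too large to add up, so we cancel them using cumulants, in a form related to~\cite{RSWY,SW}. The cancellation relies on a partite version of a theorem of Nagda and Raghavendra~\cite{NR}, who built on work of Hirahara and Shimizu~\cite{HS}.

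Our reduction does not show that \emph{recovering} equal clusters of size between $n^{1/4}$ and $\sqrt n$ is hard. Detection is easy in that range.

\subsection{Outline}

Section~\ref{problem} defines the problem and the hardness assumption, and Section~\ref{results} states the main results. Section~\ref{expansion} gives the form of the assumption that we use. Section~\ref{exchange} constructs the exchange, Section~\ref{single} uses it to change a single cluster, and Section~\ref{repeat} shows how to repeat this. Section~\ref{proofs} completes the proofs. Section~\ref{unknown} treats unknown $p$ and $q$, and Section~\ref{matrices} treats random symmetric matrices.

\section{The detection problem}\label{problem}

\begin{defn}[Planted partition model]
Let $\CC$ be a partition of $[n]$. A pair of vertices is \emph{internal} if it lies within a cluster of $\CC$, and \emph{cross} otherwise. In $\hat G\sim\mathcal G(n,\CC,p,q)$, pairs are edges independently, internal pairs with probability $p$ and cross pairs with probability $q$. The \emph{profile} of $\CC$ is its list $\s=(s_1\ge\ldots\ge s_k)$ of cluster sizes. The \emph{model} $M=(\s,p,q)$ is the law of $\hat G$ when $\CC$ is a uniformly random partition with profile $\s$. Its \emph{density} $\bar p$ is the probability that a given pair is an edge.
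\end{defn}

All parameters may depend on $n$, but $q$ and $p-q$ are always bounded away from $0$. We allow $p=1$.

\begin{prob}[Detection]
Decide whether a given graph was drawn from $M$ or from $\mathcal G(n,\bar p)$.
\end{prob}

A \emph{test} is a family of randomized circuits of polynomial size. Its \emph{advantage} is the absolute difference of its acceptance probabilities under the two distributions. The distributions are \emph{indistinguishable} if every test has advantage $o(1)$.

\begin{defn}[Partite planted clique]
Fix $\gamma\in(0,1)$. An \emph{instance} has $K$ parts of $m$ \emph{nodes} each, and a bit for every two nodes in different parts. Under $\NN$ the bits are independent and equal $1$ with probability $\gamma$. Under $\PP$ we also choose a uniformly random \emph{transversal} $x$, i.e., one node from each part, and set to $1$ every bit whose nodes lie in $x$.
\end{defn}

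\begin{conj}\label{pc}
For every $\eta>0$, there is no sequence with $m\to\infty$ and $K\le m^{1-\eta}$ along which a test distinguishes $\PP$ from $\NN$ with advantage tending to $1$.
\end{conj}

For $\gamma=1/2$ this is the $k$-partite planted clique conjecture of~\cite{BB}, stated for circuits and only for cliques polynomially below the square root of the number of nodes. \emph{All of our hardness results assume Conjecture~\ref{pc} for some constant $\gamma\le q/p$.} The usual density $\gamma=1/2$ suffices when $p\le2q$. This includes $p=1$, $q=1/2$, which is the complement of a planted coloring.

\section{Main results}\label{results}

Write $S_\ell=S_\ell(\s):=\sum_i s_i^\ell$. Our main theorem is as follows.

\begin{thm}\label{main}
Let $M=(\s,p,q)$ be any model, and fix $\epsilon>0$.
\begin{enumerate}[a)]
\item Assume Conjecture~\ref{pc}. If $S_3\le n^{3/2-\epsilon}$, then $M$ and $\mathcal G(n,\bar p)$ are indistinguishable.
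\item If $S_3/n^{3/2}\to\infty$ and $s_1\le n/4$, then the signed triangle count distinguishes them with advantage $1-o(1)$.
\end{enumerate}
\end{thm}

Part b) is a routine second moment computation; the new statement is a). Suppose all clusters have size $s$, where $\log n\ll s\le n^{1/4-\epsilon}$. Then $\mathcal G(n,\bar p)$ a.s.\ has no set of $s$ vertices with edge density at least $(p+q)/2$, while a.s.\ every cluster is such a set. So exhaustive search solves the detection problem, but by a) no efficient algorithm can find even one cluster.

We can also compare two planted models. Call a profile \emph{$\epsilon$-fine} if $s_1\le n^{1/2-\epsilon}$ and at least $\epsilon n$ vertices lie in clusters of size at most $n^{1/4-\epsilon}$.

\begin{thm}\label{pairs}
Assume Conjecture~\ref{pc}, and let $\s,\s'$ be $\epsilon$-fine for a fixed $\epsilon>0$. Then $(\s,p,q)$ and $(\s',p,q)$ are indistinguishable if and only if
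\[S_\ell(\s)-S_\ell(\s')=o(n^{\ell/2})\quad\text{for every fixed }\ell\ge2.\]
\end{thm}

If all sizes are at most $n^\beta$, the $\ell$th condition is automatic when $\beta<\frac{\ell-2}{2\ell-2}$. Thus only boundedly many power sums are visible to an efficient algorithm, and new ones appear at $\beta=\frac14,\frac13,\frac38,\ldots$.

\subsection{Notation and definitions}

\begin{itemize}
\item $\lambda:=p-q$ and $\rho_\ell:=S_\ell/n^\ell$. Note that $\rho_\ell\le(s_1/n)^{\ell-1}$.
\item $P_\ell$ -- the probability that $\ell$ distinct random vertices share a cluster.
\item $\hat a_e$ -- the indicator that the pair $e$ is an edge of $\hat G$.
\item $H,F,J$ -- sets of pairs, viewed as graphs without isolated vertices. We write $v(H)$ for the number of vertices and $\hat a_H:=\prod_{e\in H}\hat a_e$.
\item $\partial_ef:=f|_{\hat a_e=1}-f|_{\hat a_e=0}$ and $\partial_H:=\prod_{e\in H}\partial_e$. We use the same notation for functions of the bits of an instance.
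\item $\E_\CC$, $\E_M$ -- expectation under $\mathcal G(n,\CC,p,q)$ and under $M$.
\item $X\lesssim Y$ -- the same as $X=O(Y)$. Constants may depend on all quantities declared fixed, but not on $n$ or the profiles.
\item a.s.\ -- with probability $1-o(1)$.
\end{itemize}

A function of a graph is \emph{symmetric} if it is invariant under relabeling the vertices. A real function is \emph{efficient} if it is $n^{O(1)}$ times the expected output of a $\pm1$-valued randomized circuit of size $n^{O(1)}$, with fixed exponents. We allow coins of arbitrary bias, since fair coins simulate them with exponentially small error. Efficient functions are closed under $\partial_e$, under averaging over some of the inputs, and under linear combinations with polynomially many polynomially bounded coefficients.

\section{Expanding in the planted clique}\label{expansion}

It is convenient to give each node of an instance a fixed number $u$ of extra bits, called \emph{tags}. Tags follow the same rule as the other bits: they equal $1$ with probability $\gamma$, except that under $\PP$ the tags of the nodes in $x$ are set to $1$.

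For a set $I$ of bits, let $v(I)$ be the number of nodes involved, and let $\omega(I)\le m^{-v(I)}$ be the probability that they all lie in $x$. For fixed $j$ there are $O((Km)^j)$ sets with $v(I)=j$, so
\begin{equation}\label{omega}
\sum_{v(I)=j}\omega(I)^2\lesssim(K/m)^j.
\end{equation}
Every function $h$ of the bits $y$ has the orthogonal expansion
\begin{equation}\label{fourier}
h(y)=\sum_I\E_\NN[\partial_Ih]\prod_{i\in I}(y_i-\gamma),
\end{equation}
and the product has mean $\omega(I)(1-\gamma)^{|I|}$ under $\PP$. If $h$ is efficient, then boundedly many levels of this expansion determine $\E_\PP h$ to any polynomial accuracy.

\begin{lemma}\label{truncate}
Assume Conjecture~\ref{pc}. Fix $\eta,u,c$, let $K\le m^{1-\eta}$, and let $h$ be efficient (with $m$ in place of $n$). There is a constant $d$ such that, for all large $m$,
\[\Big|\E_\PP h-\sum_{v(I)\le d}\omega(I)(1-\gamma)^{|I|}\,\E_\NN\partial_Ih\Big|\le m^{-c}.\]
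This holds uniformly over $K$ and over all $h$ with given efficiency exponents.
\end{lemma}

The proof adapts~\cite{HS,NR} and is given in Appendix~\ref{truncateproof}. This is the only place where Conjecture~\ref{pc} is used. We assume the conjecture throughout Sections~\ref{exchange}--\ref{hardness}.

\section{Exchanging two partitions}\label{exchange}

In Sections~\ref{exchange}--\ref{repeat} we fix $\epsilon\in(0,1/8]$ and set $\delta:=\epsilon/8$ and $m:=\lfloor n^{1/2-\epsilon/2}\rfloor$.

\begin{defn}
A profile is \emph{flexible} if either $s_1\le n^{1/4-\epsilon}$, or $s_1\le n^{1/2-\epsilon}$ and there are at least $n^{1-\epsilon}$ singletons (clusters of size $1$). Two profiles are \emph{adjacent} if they are equal, or if one arises from the other by breaking one cluster into singletons.
\end{defn}

\subsection{Constructing the exchange}

Let $R$ be a set of $O(1)$ vertices, called \emph{roots}. Given partitions $\CC$ and $\DD$, call a pair \emph{new} if it is internal for $\DD$, cross for $\CC$, and not contained in $R$.

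\begin{defn}\label{hides}
Consider instances with $K=O(n^{1/2-\epsilon})$ parts of size $m$ and $|R|+1$ tags per node. We say that $\DD$ \emph{hides in} $\CC$ if, for some such $K$, there is an injection $\iota$ from a subset of the bits to the cross pairs of $\CC$ not contained in $R$, such that:
\begin{enumerate}[i)]
\item For every transversal $x$, some permutation of $[n]$ fixes each root, preserves $\CC$, and maps the set of new pairs onto the image under $\iota$ of the bits inside $x$.
\item The image of a set of bits involving $j$ nodes has at most $3j^2$ vertices outside $R$.
\end{enumerate}
\end{defn}

\begin{lemma}\label{gadget}
Let $\CC,\CC'$ have adjacent flexible profiles. By relabeling the non-root vertices of $\CC'$ we can obtain a partition $\DD$ such that each of $\CC,\DD$ hides in the other.
\end{lemma}

\begin{proof}
Among the clusters that contain no root, match as many clusters of $\CC$ as possible with clusters of $\CC'$ of the same size. Call the matched clusters \emph{ordinary}. Call the other clusters, and their vertices, \emph{special}. Both partitions have the same number $b$ of special non-root vertices. By adjacency, $b$ is at most $2|R|+1$ times the largest cluster size.

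A \emph{bundle} is a family of ordinary clusters of $\CC$ that all have the same size and together cover between $m$ and $2m$ vertices. We will choose $K$ disjoint bundles and one \emph{active} cluster in each. Then $\DD$ is obtained from $\CC$ by repartitioning only the active and special vertices. They will form $K$ clusters with the same sizes as the active ones, together with special clusters that have the same sizes and roots as those of $\CC'$. In particular, $\DD$ has bundles and active clusters too.

\emph{Case 1: there are at least $n^{1-\epsilon}/2$ ordinary singletons.} Take $K=b$ bundles of $m$ singletons, which is possible as $bm\lesssim n^{1-3\epsilon/2}$. The active singletons of $\CC$ become the special non-root vertices of $\DD$, and vice versa.

\emph{Case 2: there are fewer.} Then both profiles have all sizes at most $n^{1/4-\epsilon}$. For some $\sigma$ with $2\le\sigma\le n^{1/4-\epsilon}$, the ordinary clusters with sizes in $[\sigma,2\sigma)$ cover at least $n/\log_2n$ vertices. Grouping them into bundles leaves over at most $\sigma m$ vertices, so there are $\Omega(n/(m\log n))$ disjoint bundles. Choose a prime $t$ with $n^{1/4-\epsilon/2}\le t\le2n^{1/4-\epsilon/2}$ and use $K=t^2$ of the bundles. Note that $b$ and $\sigma$ are $o(t)$.

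Index the active clusters of $\CC$ by the points of $\mathbb F_t^2$, and those of $\DD$ by the $t^2$ nonvertical lines. We place the vertices as follows.
\begin{itemize}
\item Choose $b$ points on one vertical line. Each gives one of its vertices to the special clusters of $\DD$.
\item Choose $b$ horizontal lines. Each receives one special non-root vertex of $\CC$.
\item Every remaining active vertex goes from its point to a line through that point, with each incidence used at most once.
\end{itemize}

The last step asks for a subgraph of the point--line incidence graph with prescribed degrees. These lie in $[\sigma/2,2\sigma]$ and have the same sum on both sides. Write $d(\cdot)$ for the total prescribed degree of a set. By the max-flow min-cut theorem, the subgraph exists if every set $A$ of points and $B$ of lines satisfies
\begin{equation}\label{cut}
e(A,B)\ge d(A)-d(B^c)=d(B)-d(A^c).
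\end{equation}
Suppose the right side is positive. Then $|B^c|\le4|A|$ and $|A^c|\le4|B|$, so one of $A,B$ has size at least $t^2/5$. Say it is $B$; the other case is symmetric. The incidence graph is $t$-regular, and two distinct points have one common neighbor unless they lie on a vertical line, in which case they have none. Hence its second singular value is $\sqrt t$, and
\[e(A,B)\ge\frac{|A||B|}t-\sqrt{t|A||B^c|}\ge\Big(\frac t5-2\sqrt t\Big)|A|\ge2\sigma|A|\ge d(A).\]
This proves~\eqref{cut} and completes the construction of $\DD$.

In both cases the following hold.
\begin{enumerate}
\item Every new pair joins an active cluster of $\CC$ to another active cluster or to a special vertex of $\CC$.
\item At most one new pair joins two given active clusters.
\item The new pairs from an active cluster $C$ to special vertices consist of at most one pair to a non-root, and of pairs from a single vertex of $C$ to roots.
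\end{enumerate}
This is immediate in Case 1. In Case 2 it holds because two points lie on at most one nonvertical line, two points on a vertical line lie on none, and each point lies on one horizontal line. Dually, two lines share at most one point, two horizontal lines share none, and each nonvertical line meets the chosen vertical line once. So the three properties also hold with $\CC$ and $\DD$ interchanged, and it suffices to deduce from them that $\DD$ hides in $\CC$.

Number the vertices of each cluster cyclically. To a bundle with active cluster $C$ we assign a part whose nodes are any $m$ of the pairs $(C',j)$, where $C'$ is in the bundle and $j\in\mathbb Z/|C|\mathbb Z$. The node $(C',j)$ represents the bijection $C\to C'$ given by $i\mapsto i+j$. The image of any one given vertex of $C$ determines the node.

Suppose a new pair joins two active clusters. For each choice of one node from each of the two parts, let $\iota$ send their bit to the image of the new pair under the two bijections. Each new pair from an active cluster to a special vertex is allotted one tag position. We let $\iota$ send that tag of a node to the image of the pair under the node's bijection, keeping the special vertex fixed. Properties 2 and 3 make $\iota$ well defined and injective, and its values are cross pairs not contained in $R$.

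For i), apply the bijections given by $x$ to the active clusters, and their inverses to those target clusters that are not active. For ii), property 3 bounds the number of vertices by $2\binom j2+3j\le3j^2$.
\end{proof}

\subsection{The reduction}

\begin{algorithm}[H]
\caption{Planting a second partition}\label{reduction}
Given an instance, a partition $\CC$, and a map $\iota$ as in Definition~\ref{hides}:
\begin{enumerate}
\item Let $q_0:=(q-\gamma p)/(1-\gamma)$.
\item For each bit $i$ in the domain of $\iota$, make $\iota(i)$ an edge with probability $p$ if the bit is $1$, and with probability $q_0$ if it is $0$.
\item Sample all other pairs as in $\mathcal G(n,\CC,p,q)$.
\end{enumerate}
\end{algorithm}

For a function $g$ of the graph, define $W_i(g,\CC)^2:=\sum_F(\E_\CC\partial_Fg)^2$. Here $F$ ranges over the sets of cross pairs that include no pair contained in $R$ and have exactly $i$ vertices outside $R$.

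\begin{lemma}\label{compare}
Let $\CC,\CC'$ have adjacent flexible profiles. Let $g$ be efficient, invariant under permutations of the non-roots, and independent of the pairs contained in $R$. For every $c$ there is a constant $d$ such that
\[|\E_\CC g-\E_{\CC'}g|\lesssim\sum_{i=1}^dn^{-\delta\sqrt i}\big(W_i(g,\CC)+W_i(g,\CC')\big)+n^{-c}.\]
\end{lemma}

\begin{proof}
By invariance we may replace $\CC'$ by the partition $\DD$ of Lemma~\ref{gadget}. Let $\mu$ be the mean of $g$ when pairs that are internal for $\CC$ \emph{or} $\DD$ have edge probability $p$, and all other pairs have probability $q$.

Let $h$ be the expected value of $g$ on the output of Algorithm~\ref{reduction}, as a function of the instance. Since $\gamma p+(1-\gamma)q_0=q$, we have $\E_\NN h=\E_\CC g$. By Definition~\ref{hides}~i) and the assumptions on $g$, we have $\E_\PP h=\mu$. Moreover,
\[(1-\gamma)^{|I|}\,\E_\NN\partial_Ih=\lambda^{|I|}\,\E_\CC\partial_{\iota(I)}g\]
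if $I$ lies in the domain of $\iota$, and $\partial_Ih=0$ otherwise. Lemma~\ref{truncate}, the Cauchy--Schwarz inequality and~\eqref{omega} now give
\[|\mu-\E_\CC g|\lesssim\sum_{j=1}^{O(1)}(K/m)^{j/2}\sum_{i=1}^{3j^2}W_i(g,\CC)+n^{-c}.\]
Here $(K/m)^{j/2}\lesssim n^{-\epsilon j/4}\le n^{-\delta\sqrt i}$. Since $\CC$ also hides in $\DD$, the same bound holds with $\DD$ in place of $\CC$ and with the same number $\mu$. Adding the two bounds proves the lemma.
\end{proof}

\section{Changing a single cluster}\label{single}

We now show that a small change in the model affects an efficient function just as it affects some polynomial of bounded degree.

Let $f$ be symmetric, and let $\CC$ be any partition with the profile of $M$. Define $A_{v,\tau}(f,M)$ as the $\ell_2$-norm of the numbers $\E_\CC\partial_Hf$, where $H$ ranges over graphs with $v$ vertices and at most $\tau$ internal pairs. Put $A_v:=A_{v,\infty}$. Define $B_v\le A_{v,0}$ in the same way, using only the graphs $H$ whose vertices lie in $v$ different clusters. These norms do not depend on $\CC$.

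If $|f|\le1$, apply Bessel's inequality in the cross pairs to $\partial_Jf$, for each of the $O(n^{2\tau})$ sets $J$ of at most $\tau$ internal pairs. For fixed $v$ and $\tau$ this gives
\begin{equation}\label{bessel}
A_{v,\tau}(f,M)\lesssim n^\tau.
\end{equation}

\begin{lemma}\label{levels}
Let $M,M'$ have the same $p,q$ and adjacent flexible profiles, and let $f$ be efficient and symmetric. Fix $v$, $c$ and $\tau\le\infty$. For some constant $d$,
\begin{equation}\label{levelA}
A_{v,\tau}(f,M')\lesssim B_v(f,M)+\sum_{i=1}^dn^{-\delta\sqrt i}\big(A_{v+i,\tau}(f,M')+A_{v+i,0}(f,M)\big)+n^{-c}.
\end{equation}
If $\E_M\partial_Hf=0$ for every $H$ with $v$ vertices, then also
\begin{equation}\label{levelB}
B_v(f,M)\lesssim\sum_{i=1}^dn^{-\delta\sqrt i}A_{v+i}(f,M)+n^{-c}.
\end{equation}
\end{lemma}

\begin{proof}
Take $R=[v]$. Draw $\CC$ and $\CC'$ independently and uniformly with the profiles of $M$ and $M'$, and condition $\CC$ on placing the roots in different clusters. This event has probability $1-o(1)$.

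Let $H$ have vertex set $R$. Obtain $g$ by averaging $\partial_Hf$ over the pairs contained in $R$, using their edge probabilities under $\CC'$. If $F$ includes no pair contained in $R$, then multilinearity gives
\[\E_{\CC'}\partial_Fg=\E_{\CC'}\partial_{H\cup F}f,\qquad\E_\CC\partial_Fg=\sum_J\lambda^{|J|}\,\E_\CC\partial_{H\cup J\cup F}f.\]
Here $J$ ranges over the sets of pairs in $R$ that are internal for $\CC'$ and not in $H$. By Lemma~\ref{compare},
\begin{equation}\label{rooted}
\Big|\E_{\CC'}\partial_Hf-\sum_J\lambda^{|J|}\,\E_\CC\partial_{H\cup J}f\Big|\lesssim\sum_{i=1}^dn^{-\delta\sqrt i}\big(W_i(g,\CC)+W_i(g,\CC')\big)+n^{-c-v}.
\end{equation}

For a function $X$ of $(\CC,\CC')$, put $\|X\|^2:=\binom nv\E X^2$. Let $\chi$ indicate that $H$ has at most $\tau$ pairs internal for $\CC'$. Since $f$ is symmetric, averaging over the partition is the same as averaging over the location of $R$. Also, a graph with $v+i$ vertices can be written as $H\cup J\cup F$, for some location of $R$, in only $O(1)$ ways. Therefore
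\begin{align*}
\max_H\|\chi\,\E_{\CC'}\partial_Hf\|&=\Theta(A_{v,\tau}(f,M')),&\|\chi W_i(g,\CC')\|&\lesssim A_{v+i,\tau}(f,M'),\\
\max_H\|\E_\CC\partial_Hf\|&=\Theta(B_v(f,M)),&\|W_i(g,\CC)\|&\lesssim A_{v+i,0}(f,M).
\end{align*}
Multiplying~\eqref{rooted} by $\chi$ and taking norms proves~\eqref{levelA}.

For~\eqref{levelB}, take $M'=M$ and average the expression inside the absolute value in~\eqref{rooted} over $\CC'$. Its first term averages to $\E_M\partial_Hf=0$. The term $J=\emptyset$ is $\E_\CC\partial_Hf$. Each other $J$ occurs with probability at most $P_2=o(1)$. Taking norms and maximizing over $H$ gives~\eqref{levelB} with an extra term $o(B_v(f,M))$ on the right, which is absorbed on the left.
\end{proof}

\begin{lemma}\label{apriori}
If $f$ is efficient and symmetric, $|f|\le1$, and $M$ has a flexible profile, then $A_v(f,M)\lesssim1$ for every fixed $v$.
\end{lemma}

\begin{proof}
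Let $\tau=v^2$. For every fixed $w$, \eqref{bessel} and~\eqref{levelA} with $M'=M$ give
\[A_{w,\tau}\lesssim1+n^{-\delta}\max_{1\le i\le d}A_{w+i,\tau}.\]
Starting from $w=v$, apply this $\lceil\tau/\delta\rceil$ times and then use~\eqref{bessel}.
\end{proof}

Call two models with flexible profiles \emph{neighbors} if they have the same $p,q$ and adjacent profiles, or if they have the same profile and $|p-p'|,|q-q'|\le n^{-3}$. Let $\mathcal V_D$ be the span of the monomials $\hat a_H$ with $v(H)\le D$.

\begin{lemma}\label{step}
Let $M,M'$ be neighbors, let $f$ be efficient and symmetric with $|f|\le1$, and fix $D$. There is a symmetric $Q\in\mathcal V_D$ such that, for $0\le v\le D$,
\begin{equation}\label{stepbound}
A_v(f-Q,M)+A_v(f-Q,M')\lesssim n^{-\delta\sqrt{D+1-v}}.
\end{equation}
\end{lemma}

\begin{proof}
Choose $Q\in\mathcal V_D$ so that $\E_M\partial_HQ=\E_M\partial_Hf$ whenever $v(H)\le D$. With respect to inclusion, this is a triangular system of bounded depth with unit diagonal. So $Q$ is unique, hence symmetric, and its coefficients are polynomially bounded. Thus $g:=f-Q$ is efficient.

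For $v>D$, the norms $A_v$ of $g$ equal those of $f$, and so are $O(1)$ in both models by Lemma~\ref{apriori}. For $v\le D$ we use downward induction on $v$, together with $\sqrt i+\sqrt j\ge\sqrt{i+j}$. At each stage~\eqref{levelB} gives $B_v(g,M)\lesssim n^{-\delta\sqrt{D+1-v}}$. Then~\eqref{levelA} with $\tau=\infty$ gives the same bound on $A_v(g,M)$, and also on $A_v(g,M')$ if the two models have the same $p,q$.

Suppose instead that they have the same profile. Writing $\E'_\CC$ for expectation with parameters $p',q'$, we have
\[\E'_\CC\partial_Hg=\sum_{F\cap H=\emptyset}\theta_F\,\E_\CC\partial_{H\cup F}g,\qquad|\theta_F|\le n^{-3|F|}.\]
By Cauchy--Schwarz, for fixed $j$ the terms with $|F|=j$ contribute
\[O\Big(n^{-2j}\max_{0\le i\le2j}A_{v+i}(g,M)\Big)\]
to $A_v(g,M')$, which is within~\eqref{stepbound}. If $|F|>j_0\ge D^2$, then $\partial_{H\cup F}Q=0$ and $|\partial_{H\cup F}g|\le2^{|H|+|F|}$. These terms contribute $O\big(n^{v/2}\sum_{j>j_0}(2/n)^j\big)$, which is also within~\eqref{stepbound} for a large constant $j_0$.
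\end{proof}

\section{Repeating the change}\label{repeat}

We must still account for the polynomial $Q$, which differs from step to step. Let $\kappa_H(M)$ be the joint cumulant of $(\hat a_e)_{e\in H}$ under $M$. In commuting variables $z_e$ with $z_e^2=0$, the cumulants are defined by
\[\sum_H\E_M[\hat a_H]\,z^H=\exp\Big(\sum_{H\ne\emptyset}\kappa_H(M)z^H\Big).\]
Substitute $z_e=\partial_e$, apply the resulting operator to $f$, and evaluate at the empty graph. The result is $\E_Mf$. Hence any two models and any $f$ satisfy
\begin{equation}\label{transport}
\E_{M_0}f=\sum_Hr_H\,\E_M\partial_Hf,\qquad r_H:=\sum_{\Pi}\prod_{F\in\Pi}\big(\kappa_F(M_0)-\kappa_F(M)\big),
\end{equation}
where $\Pi$ ranges over the partitions of the edge set $H$, and $r_\emptyset=1$.

The cumulant of a single edge is the density. The others are described by the next lemma.

\begin{lemma}\label{cumulants}
Suppose $s_1\le s\le\sqrt n$, and let $H$ be a fixed graph with $v\ge3$ vertices. Then
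\[\kappa_H(M)=\lambda^{|H|}\Phi_H(\rho_2,\ldots,\rho_v)+O\big((s/n)^{v-1}/s\big),\]
where $\Phi_H$ is a polynomial depending only on $H$, and each of its monomials $\prod_j\rho_{\ell_j}$ has $\sum_j(\ell_j-1)\ge v-1$. In particular, $|\kappa_H(M)|\lesssim(s/n)^{v-1}$.
\end{lemma}

\begin{proof}
Fix the partition, and map the vertices of $H$ to $[n]$ independently and uniformly. For a pair $e$ of vertices of $H$, let $X_e$ indicate that their images lie in the same cluster, and let $I_e$ indicate that their images coincide. Put
\[\Psi(z,y):=\E\prod_{e\in H}(1+z_eX_e)\prod_e(1+y_eI_e)=\sum_{F,J}c_{F,J}\,z^Fy^J.\]
Setting every $y_e=-1$ restricts the expectation to injective maps. Given such a map, the edges are independent with means $q+\lambda X_e$. As $|H|\ge2$, it follows that $\kappa_H(M)$ is $\lambda^{|H|}$ times the coefficient of $z^H$ in $\log\Psi(z,-1)$.

Let $\rk$ denote the number of edges in a spanning forest. Extending a spanning forest of $J$ to one of $F\cup J$ shows that
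\[0\le c_{F,J}\le(s/n)^{\rk(F\cup J)}s^{-\rk J}.\]
Expand $\log\Psi$ in powers of $\Psi-1$. The coefficient of $z^H$ becomes an absolutely convergent sum of products $\prod_ic_{F_i,J_i}$. We may discard the products for which $H\cup\bigcup_iJ_i$ is disconnected. Indeed, $\Psi$ factors when the variables $y_e$ between the components are set to $0$, so the corresponding monomials do not occur in $\log\Psi$.

Each factor is at most $s/n$, so the products with more than $2v$ factors contribute $O((s/n)^{2v})$ in total. This is within the error term. There are boundedly many remaining products, and each has $\sum_i\rk(F_i\cup J_i)\ge v-1$. If some $J_i$ is nonempty, the product is at most $(s/n)^{v-1}/s$. Otherwise it is a monomial of the stated form, since $c_{F,\emptyset}$ has one factor $\rho_\ell$ for each component of $F$ with $\ell$ vertices.
\end{proof}

For $s=n^{1/2-\epsilon}$ the error term is $O(n^{-v/2-\epsilon})$. Put $L:=\lceil2/\epsilon\rceil$. For flexible profiles the lemma also gives
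\begin{equation}\label{largeH}
|\kappa_H(M)|\lesssim n^{-(1/2+\epsilon/2)v(H)}\le n^{-v(H)/2-1}\qquad\text{if }v(H)>L.
\end{equation}
We therefore define
\[\dist(M,M'):=\max_{2\le v(H)\le L}n^{v(H)/2}\,|\kappa_H(M)-\kappa_H(M')|.\]

\begin{lemma}\label{path}
Fix $c,\eta>0$. Let $M_0,\ldots,M_T$, with $T\le n^c$, be models such that consecutive ones are neighbors and $\dist(M_0,M_j)\lesssim n^{-\eta}$ for all $j$. Then every test between $M_0$ and $M_T$ has advantage $O(\dist(M_0,M_T)+1/n)$.
\end{lemma}

\begin{proof}
Let $f$ be the acceptance probability of the test on a random relabeling of its input. Put $\beta:=\min\{\delta,\eta/L\}$ and $D:=\lceil(c+1)^2/\beta^2\rceil$. Let $r^j_H$ be the coefficients in~\eqref{transport} for $M=M_j$, and define
\[\Lambda_j(g):=\sum_{v(H)\le D}r^j_H\,\E_{M_j}\partial_Hg.\]
By~\eqref{transport}, every $Q\in\mathcal V_D$ has $\Lambda_j(Q)=\E_{M_0}Q$, \emph{regardless of $j$}.

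By the hypothesis and~\eqref{largeH}, $|\kappa_F(M_0)-\kappa_F(M_j)|\lesssim n^{-(1/2+\beta)v(F)}$ for every fixed $F$. The blocks of a partition of $H$ have at least $v(H)$ vertices in total, so $|r^j_H|\lesssim n^{-(1/2+\beta)v(H)}$. For symmetric $g$, the Cauchy--Schwarz and Jensen inequalities then give
\[|\Lambda_j(g)|\lesssim\sum_{v\le D}n^{-\beta v}A_v(g,M_j).\]
Taking $Q$ from Lemma~\ref{step} for the pair $M_j,M_{j+1}$, we get
\[|\Lambda_j(f)-\Lambda_{j+1}(f)|=|\Lambda_j(f-Q)-\Lambda_{j+1}(f-Q)|\lesssim n^{-\beta\sqrt D}\le n^{-c-1}.\]
Summing over $j$ shows that $\Lambda_T(f)=\Lambda_0(f)+O(1/n)=\E_{M_0}f+O(1/n)$.

Finally, \eqref{largeH} gives $|r^T_H|\lesssim(\dist(M_0,M_T)+1/n)\,n^{-v(H)/2}$ for $H\ne\emptyset$. By Lemma~\ref{apriori}, $\Lambda_T(f)=\E_{M_T}f+O(\dist(M_0,M_T)+1/n)$.
\end{proof}

\section{Proofs of the main results}\label{proofs}

\subsection{Indistinguishable models}\label{hardness}

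We may assume $\epsilon\le1/8$ in both theorems. We will use the fact that two Erd\H os--R\'enyi graphs are $o(1)$ apart in total variation if their densities differ by $o(1/n)$ and are bounded away from $0$ and $1$.

\begin{lemma}\label{dissolve}
If $\s$ is flexible and $S_3\lesssim n^{3/2-\eta}$ for a fixed $\eta>0$, then $(\s,p,q)$ is indistinguishable from $\mathcal G(n,\bar p)$.
\end{lemma}

\begin{proof}
Break the clusters into singletons one at a time. Each break lowers the density by $O(n^{-1-2\epsilon})$. After each one, raise $q$ in steps of at most $n^{-3}$ until the density is $\bar p$ again. This preserves flexibility and the inequality $\gamma p\le q$, and it reaches $\mathcal G(n,\bar p)$ in $O(n^3)$ steps.

All along the path we have $\rho_3\lesssim n^{-3/2-\eta}$, $\rho_2^2\le\rho_3$, and $\rho_\ell\le\rho_3n^{-(\ell-3)/2}$ for $\ell\ge3$. Each monomial in Lemma~\ref{cumulants} contains $\rho_2^2$ or some $\rho_\ell$ with $\ell\ge3$. It is therefore at most $\rho_3n^{-(v-3)/2}\lesssim n^{-v/2-\eta}$. So all distances on the path are $O(n^{-\eta}+n^{-\epsilon})$, and Lemma~\ref{path} applies.
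\end{proof}

This already covers equal clusters. To handle a mixture of small and large clusters, we first use the small ones to create singletons.

\begin{lemma}\label{singletons}
Let $\s$ be $\epsilon$-fine. There is a profile $\tilde\s$ with $\Omega(n)$ singletons and all sizes at most $n^{1/2-\epsilon}$, such that $(\s,p,q)$ and $(\tilde\s,p,q)$ are indistinguishable and $|S_\ell(\s)-S_\ell(\tilde\s)|\lesssim n^{\ell/2-\epsilon}$ for each fixed $\ell\ge2$.
\end{lemma}

\begin{proof}
Suppose the clusters of size at most $n^{1/4-\epsilon}$ have $n_0\ge\epsilon n$ vertices and $N$ internal pairs. Put $a:=2+\lfloor4N/n_0\rfloor\lesssim n^{1/4-\epsilon}$. Replace these clusters by $\lfloor N/\binom a2\rfloor$ clusters of size $a$ together with singletons. The new clusters of size $a$ cover at most $2N/(a-1)\le n_0/2$ vertices. The sum $S_2$ changes by $O(a^2)=O(\sqrt n)$. For $\ell\ge3$, $S_\ell$ changes by $O(n^{1+(1/4-\epsilon)(\ell-1)})=O(n^{\ell/2-\epsilon})$.

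Consider the old and new profiles on these $n_0$ vertices alone. Both satisfy the hypotheses of Lemma~\ref{dissolve}, with $\epsilon/2$ in place of $\epsilon$, and their densities differ by $O(n^{-3/2})$. So the two models on $n_0$ vertices are indistinguishable. Adding the remaining clusters with their edges and relabeling at random is an efficient operation, and it turns these models into $(\s,p,q)$ and $(\tilde\s,p,q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}~a)]
We have $s_1\le n^{1/2-\epsilon/3}$. At most $S_3/n^{1/2-\epsilon/2}=o(n)$ vertices lie in clusters larger than $n^{1/4-\epsilon/4}$. So $\s$ is $\epsilon/4$-fine. Apply Lemma~\ref{singletons}, which changes the density by $o(1/n)$, and then Lemma~\ref{dissolve}, both with $\epsilon/4$ in place of $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{pairs}, sufficiency]
By Lemma~\ref{singletons} we may assume that both profiles have $\Omega(n)$ singletons. Put $s:=n^{1/2-\epsilon}$ and
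\[\Delta:=\max_{2\le\ell\le L}n^{-\ell/2}|S_\ell(\s)-S_\ell(\s')|=o(1).\]
We pass from $\s$ to $\s'$ in $T\le n$ moves. Each move breaks a non-singleton cluster of $\s$, or forms a non-singleton cluster of $\s'$ out of singletons. To a move involving a cluster of size $a$, attach the vector $\pm((a/s)^\ell)_{\ell=1}^L$, with a plus sign if the cluster is formed.

The Steinitz lemma~\cite{GS} states that vectors in the unit ball of an $L$-dimensional normed space that sum to zero can be ordered so that all partial sums have norm at most $L$. Apply it in the maximum norm to our vectors, after subtracting their mean and dividing by $2$. In the resulting order, the number of singletons stays within $O(s)$ of the linear interpolation between its endpoint values. So every move is possible and every profile is flexible. Likewise, $S_\ell$ stays within $O(s^\ell)$ of its linear interpolation.

If each $\rho_\ell$ changes by at most $\theta n^{-\ell/2}$, then each monomial in Lemma~\ref{cumulants} changes by $O(\theta n^{-v/2})$, because $\rho_\ell\le n^{-(\ell-1)/2}$. The density changes by $O(\theta/n)$. Hence the models on our path satisfy
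\[\dist(M_i,M_j)\lesssim\Delta|i-j|/T+n^{-\epsilon}.\]
Also $\Delta/T\lesssim n^{-2\epsilon}$, since one move changes $S_\ell$ by $O(s^\ell)$. Cut the path into at most $N:=\lceil n^{\epsilon/2}\rceil$ pieces of at most $\lceil T/N\rceil$ moves. By Lemma~\ref{path}, the advantage across each piece is $O(\Delta/N+n^{-\epsilon})$. The total is $O(\Delta+n^{-\epsilon/2})=o(1)$.
\end{proof}

\subsection{Distinguishable models}

Let $N_H(x)$ be the average of $\prod_{e}(\hat a_e-x)$ over all copies of $H$ in the complete graph on $[n]$. Its law depends on the partition only through the profile, so we fix the partition. Let $X_e$ indicate that $e$ is internal. Then $\E_\CC[\hat a_e-\bar p]=\lambda(X_e-P_2)$. For the path $\wedge$ with two edges and the triangle $\triangle$, this gives
\begin{equation}\label{means}
\E N_\wedge(\bar p)=\lambda^2(P_3-P_2^2),\qquad\E N_\triangle(\bar p)=\lambda^3(P_3-3P_2P_3+2P_2^3).
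\end{equation}
These are also the cumulants $\kappa_\wedge$ and $\kappa_\triangle$.

\begin{proof}[Proof of Theorem~\ref{main}~b)]
Consider $\binom n3N_\triangle(\bar p)$. Under $\mathcal G(n,\bar p)$ it has mean $0$ and variance $O(n^3)=o(S_3^2)$. Under $M$ it has mean $\Omega(S_3)$, by~\eqref{means} and $P_2\le1/4$. Let $B$ be the matrix with entries $\lambda(X_e-P_2)$ and zero diagonal. Expanding in the independent centered edge indicators bounds the variance by $O(\|B^2\|_F^2+n\|B\|_F^2+n^3)$. Since $\|B\|_F^2\le S_2\le\sqrt{nS_3}$ and $\|B\|_2\lesssim s_1\le S_3^{1/3}$, this is $o(S_3^2)$. Chebyshev's inequality completes the proof.
\end{proof}

\begin{lemma}\label{counts}
Suppose $s_1\le\sqrt n$ and $|x-q|\le n^{-1/2}$. If $H$ is a fixed connected graph with $v$ vertices, then $N_H(x)$ has mean $O(n^{-(v-1)/2})$ and variance $O(n^{-v})$.
\end{lemma}

\begin{proof}
Write $\hat a_e-x=\xi_e+\mu_e$, where the $\xi_e$ are independent and centered. The $\mu_e$ are bounded, and the sum of $|\mu_e|$ over the pairs at any vertex is at most $2\sqrt n$. Summing along a spanning tree of $H$ bounds the mean.

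Now expand $N_H(x)$ in the products $\prod_{e\in F}\xi_e$. Suppose $F\ne\emptyset$ has $w$ vertices. The other $v-w$ vertices of a copy of $H$ can be attached one at a time by edges outside $F$, so the coefficient is $O(n^{-v}n^{(v-w)/2})$. There are $O(n^w)$ such $F$, and the products are orthogonal. This bounds the variance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{pairs}, necessity]
Suppose $|S_\ell(\s)-S_\ell(\s')|=\Omega(n^{\ell/2})$ along a subsequence. Let $H$ be a path with $\ell$ vertices, so that $\E N_H(q)=\lambda^{\ell-1}P_\ell$. We have $P_2=(S_2-n)/(n^2-n)$. For $\ell\ge3$ we have $P_\ell=\rho_\ell+O(\rho_{\ell-1}/n)=\rho_\ell+o(n^{-\ell/2})$. So the means of $n^{\ell/2}N_H(q)$ in the two models differ by $\Omega(1)$, while the variances are $O(1)$ by Lemma~\ref{counts}. The difference of the means is the integral of the difference of the distribution functions. Bounding the tails of this integral by Chebyshev's inequality, we see that some threshold test has advantage $\Omega(1)$.
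\end{proof}

\section{Unknown $p$ and $q$}\label{unknown}

Cole~\cite{Cole} asks whether subgraph statistics can estimate $p$ and $q$ to within $O(1/\sqrt n)$. We settle this question in the range $s_1\le\sqrt n$, which complements the range of the spectral algorithm. Fix a constant $\lambda_0\in(0,1/3]$. Let $\square$ be the $4$-cycle, and let $\lozenge$ be the $4$-cycle with one chord.

\begin{algorithm}[H]
\caption{Estimating $q$}\label{estimator}
Given a graph $\hat G$:
\begin{enumerate}
\item Let $x$ be its edge density.
\item Let $\hat\lambda$ be the point of $[\lambda_0,1]$ closest to $N_\lozenge(x)/N_\square(x)$, or $1$ if $N_\square(x)=0$.
\item Let $\hat b:=\sqrt{\max\{0,\,N_\triangle(x)/\hat\lambda-N_\wedge(x)\}}$, and output $\hat q:=x-\hat b$.
\end{enumerate}
\end{algorithm}

\begin{thm}\label{rate}
Consider the models with $s_1\le\sqrt n$ and $p-q\ge\lambda_0$.
\begin{enumerate}[a)]
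\item Algorithm~\ref{estimator} has error $|\hat q-q|=O(n^{-2/3})$ in probability, uniformly over these models.
\item Assume Conjecture~\ref{pc} with $\gamma=1/2$, and fix $\eta\in(0,1/3)$. There are two indistinguishable such models whose values of $q$ differ by $\Omega(n^{-2/3-\eta})$ and whose values of $p$ differ by $\Omega(1)$. Both have at least $n/5$ vertices in clusters of size $\Theta(n^{1/3-\eta})$.
\end{enumerate}
\end{thm}

So the exponent $2/3$ is optimal among efficient estimators of $q$, and $p$ cannot be estimated consistently even in models where exhaustive search finds the clusters.

\begin{proof}
a) All bounds in this part hold in probability. We have $x-\bar p=O(1/n)$. For each of the four graphs $H$ used,
\[N_H(x)=\sum_{F\subseteq H}(\bar p-x)^{|H\setminus F|}N_F(\bar p)=N_H(\bar p)+O(n^{-2}).\]
Indeed, if $F$ omits just one edge, then $F$ is a single edge or a connected graph on at least three vertices, and so $N_F(\bar p)=O(1/n)$ by Lemma~\ref{counts}.

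Deleting $j\ge1$ edges from $\square$ or $\lozenge$ leaves at most $j$ components. So in the expansion of $\prod_e(X_e-P_2)$, each term with $j$ factors $P_2$ has average $O(n^{-j/2}n^{-(4-j)/2})=O(n^{-2})$. Put $b:=\bar p-q=\lambda P_2$. By~\eqref{means} and Lemma~\ref{counts},
\begin{align*}
N_\wedge(x)&=\lambda^2P_3-b^2+O(n^{-3/2}),&N_\square(x)&=\lambda^4P_4+O(n^{-2}),\\
N_\triangle(x)&=\lambda^3P_3+O(n^{-3/2}),&N_\lozenge(x)&=\lambda^5P_4+O(n^{-2}).
\end{align*}
Since $\rho_4\lesssim P_4+n^{-3}$, we obtain
\[|\hat\lambda-\lambda|\lesssim\min\{1,1/(n^2\rho_4)\}\le1/(n\sqrt{\rho_4}).\]
Now $P_3\le\rho_3\le\sqrt{\rho_2\rho_4}$ and $1/n\le\rho_2\lesssim b+1/n$, so
\[|\hat b^2-b^2|\lesssim P_3|\hat\lambda-\lambda|+n^{-3/2}\lesssim\sqrt{b+1/n}\,/\,n.\]
If $b\le n^{-2/3}$, use $|\hat b-b|\le|\hat b^2-b^2|^{1/2}$. Otherwise use $|\hat b-b|\le|\hat b^2-b^2|/b$. In either case $|\hat b-b|\lesssim n^{-2/3}$.

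b) Put $\sigma:=n^{1/3-\eta}$. For $\alpha\in[1/4,1/3]$ let
\[\lambda:=(1-\alpha)/2,\qquad a:=\sigma/\sqrt{\alpha\lambda^3}.\]
Consider models with $p-q=\lambda$ and density $1/2+O(n^{-4/3})$ that have $\alpha n/a+O(1)$ clusters of size $a+O(1)$, all other clusters being singletons. Their profiles are flexible with $\epsilon=1/8$, and $p\le2q$. We can increase $\alpha$ from $1/4$ to $1/3$ through such models in polynomially many steps between neighbors. To do so, change $p$ and $q$ by at most $n^{-3}$ at a time. Whenever the number or size of the clusters must change, break or form one cluster at a time, restoring the density after each move.

By~\eqref{means}, all of these models have
\[\kappa_\wedge=2\sigma^2/n^2+O(n^{-5/3}),\qquad\kappa_\triangle=\sigma^2/n^2+O(n^{-5/3}).\]
If $v(H)=v\ge4$, then Lemma~\ref{cumulants} gives $|\kappa_H|\lesssim(\sigma/n)^{v-1}\le n^{-v/2-3\eta}$. So all distances are $O(n^{-1/6}+n^{-3\eta})$, and the two ends of the path are indistinguishable by Lemma~\ref{path}. Between them $\lambda$ changes by $1/24$. Also $q=1/2-\sqrt{\alpha/\lambda}\,\sigma/n+O(1/n)$, and $\alpha/\lambda$ increases from $2/3$ to $1$.
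\end{proof}

\section{Random symmetric matrices}\label{matrices}

Finally, consider the matrix version of the problem from~\cite{Cole}, where the entries of internal pairs are drawn from a distribution $D_1$ and those of cross pairs from $D_2$. Suppose $D_1\ne D_2$ are fixed and $\gamma D_1\le D_2$ as measures. Then Theorems~\ref{main} and~\ref{pairs} still hold. The role of $\mathcal G(n,\bar p)$ is played by the matrix whose off-diagonal entries are drawn independently from $P_2D_1+(1-P_2)D_2$.

To see this, write $D_2=\gamma D_1+(1-\gamma)D_0$. Start from a graph with $p=1$ and $q=\gamma$, and replace each edge by a sample from $D_1$ and each non-edge by a sample from $D_0$. This produces the matrix model, so the hardness statements carry over to tests that read the entries to a precision at which $D_0$ and $D_1$ can be sampled efficiently. Conversely, choose a set $U\subseteq\R$ with $D_1(U)>D_2(U)$. Recording which entries lie in $U$ produces a planted partition graph, to which the subgraph tests apply.

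\appendix

\section{Proof of Lemma~\ref{truncate}}\label{truncateproof}

Removing the low levels and then applying a noise operator is the idea of~\cite{NR}. Amplification by random embedding follows~\cite{HS}. To \emph{embed} an instance in one with larger parts, map each part into the larger part by a uniformly random injection, and draw all missing bits as in $\NN$. This takes $\NN$ to $\NN$ and $\PP$ to $\PP$.

\emph{Tags do not help.} We first check that Conjecture~\ref{pc} implies its version with tags. Draw tags for parts of size $m$ as in $\NN$. Then a.s.\ every part has at least $m':=\lfloor\gamma^um/2\rfloor$ nodes whose tags all equal $1$. Place an untagged instance with parts of size $m'$ at random among these nodes, and draw the missing bits as in $\NN$. Conditionally on the tags, the result has the correct law under both hypotheses. The likelihood ratio of the tags under $\PP$ with respect to $\NN$ has second moment $(1+O(1/m))^K=1+o(1)$. So the result is within $o(1)$ of the tagged model in total variation.

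\emph{A rare event.} By rescaling $h$ and increasing $c$, we may assume $|h|\le1$. We may also assume $\eta<1$. Take $d:=\lceil12c/\eta\rceil$. Split~\eqref{fourier} as $h=h_0+h_1$, where $h_0$ collects the terms with $v(I)\le d$. Suppose, for contradiction, that $|\E_\PP h_1|>m^{-c}$ along some sequence of $m$, $K$ and $h$ with $m\to\infty$.

The expansion of $h_0^2$ involves only sets with $v(I)\le2d$. By~\eqref{omega} and Cauchy--Schwarz, $\E_\PP h_0^2\lesssim(\E_\NN h_0^4)^{1/2}$. By hypercontractivity~\cite[Chapters 9--10]{OD}, a polynomial of bounded degree in independent bits of fixed bias has $4$-norm at most a constant times its $2$-norm. Hence $\E_\PP h_0^2\lesssim1$, and so $\E_\PP h_1^2\lesssim1$.

Let $m_1:=\lceil m^{1-\eta/3}\rceil$. For an instance $z$ with parts of size $m_1$, let $\psi(z)$ be the mean of $h_1$ over random embeddings of $z$. Then $\psi$ is efficient, $|\E_\PP\psi|>m^{-c}$, and $\E_\PP\psi^2\lesssim1$. By Cauchy--Schwarz,
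\[\PP\big(|\psi|\ge m^{-c}/2\big)=\Omega(m^{-2c}).\]
For fixed injections, averaging over the missing bits removes every term of $h_1$ that involves a node outside their images. A given term survives with probability at most $(m_1/m)^{d+1}$. So, by Jensen's inequality and orthogonality, $\E_\NN\psi^2\le(m_1/m)^{d+1}$.

By repeated sampling and then fixing the coins, a circuit of polynomial size approximates $\psi$ to within $m^{-c}/8$ on every input. Such a circuit decides an event $\mathcal E$ with
\[\{|\psi|\ge m^{-c}/2\}\subseteq\mathcal E\subseteq\{|\psi|\ge m^{-c}/8\}.\]
Thus $\alpha:=\PP(\mathcal E)=\Omega(m^{-2c})$, while $\NN(\mathcal E)\lesssim m^{2c-\eta(d+1)/3}=o(\alpha)$.

\emph{Amplification.} Let $m_0:=\lceil m^{1-2\eta/3}\rceil$. For an instance $y$ with parts of size $m_0$, let $z$ be a random embedding of $y$ with parts of size $m_1$, and let $\phi(y)$ be the probability that $z\in\mathcal E$. Under $\NN$, Markov's inequality gives $\phi\le\alpha/4$ a.s.

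Under $\PP$ we may generate $(y,z)$ in the opposite order. Draw $z$ with its transversal $x$, choose the injections uniformly among those whose images contain $x$, and let $y$ be the restriction of $z$. Given $x$, the bits of $z$ that are not inside $x$ are independent, and each is kept with probability at most $m_0/m_1$. Conditioning on $z\in\mathcal E$ changes their law by a relative entropy of at most $\log(1/\alpha)$, on average over $x$. It leaves the position of the transversal in $y$ uniform.

We now use Shearer's inequality for relative entropy, a consequence of the chain rule and convexity. It states that restricting to an independent random set of coordinates, each kept with probability at most $\theta$, multiplies the relative entropy with respect to a product measure by at most $\theta$ in expectation. Hence the law of $y$ given $z\in\mathcal E$ has relative entropy at most $(m_0/m_1)\log(1/\alpha)=o(1)$ with respect to $\PP$. This law has density $\phi/\alpha$, so Pinsker's inequality gives $\phi\ge3\alpha/4$ a.s.\ under $\PP$.

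Estimating $\phi$ by sampling and comparing it with $\alpha/2$ is therefore a test of polynomial size with advantage $1-o(1)$. Since $K\le m_0^{1-\eta/3}$, this contradicts the tagged version of Conjecture~\ref{pc}.\qed

\end{document}
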